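# Safe Online Convex Optimization on Networks: Locality and Curvature

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider $n$ agents that face adversarial convex costs and must satisfy $m$ unknown smooth convex constraints in every round. The agents know a strictly feasible point, receive exact first-order feedback at the played action, and communicate once per round through the constraints they share. We give an algorithm that never violates a constraint on any network. Its regret per agent is $\mathcal O(T^{2/3}\log(mnT))$, and $\mathcal O(\sqrt T\log(mnT))$ when the constraints are strongly convex. The hidden constants depend only on the normalized feasibility margin and curvature. We then prove that the exponent $2/3$ is optimal. On some network of size polynomial in $T$, every safe algorithm in this model has regret $\Omega(T^{2/3})$ per agent, even with known linear constraints and unlimited message length. Thus strong convexity, which a single player does not need, changes the optimal rate on large networks. Finally, we show that networks of subexponential growth admit $\mathcal O(\sqrt T)$ regret per agent without strong convexity.**

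## I. Introduction

In online convex optimization (OCO) [1], a player commits to an action before each convex cost is revealed and competes with the best fixed action. Safe OCO further requires every action to satisfy a constraint that is not known in advance.

Hutchinson and Alizadeh [2] obtained $\mathcal O(\sqrt T)$ regret for this problem from first-order feedback on a smooth, strongly convex constraint. Their algorithm, ROGD, projects an *optimistic action* onto an outer estimate of the feasible set and moves the played action part of the way toward it. They asked whether strong convexity can be relaxed, and later showed that a single player with a strictly feasible point can do without it [3].

The motivating applications, such as power systems, are not run by a single player. They have many controllers and many local limits, and one violated limit is already a failure. No one can compute a projection for the whole system in each round. This raises the question of whether safe learning scales: can agents that talk only to their neighbors satisfy every constraint in every round, with regret per agent that is essentially independent of the size of the system?

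The analysis in [2] suggests where to look. Its key lemma treats each constraint separately and permits a step fraction that depends only on curvature. We find that this use of curvature, although dispensable for one player, determines the optimal rate on general networks. For smooth constraints with a fixed feasibility margin, our bounds on the regret per agent are as follows.

| Constraints | Networks | Upper bound | Lower bound |
|---|---|---|---|
| convex | all | $T^{2/3}\log(mnT)$ (Theorem 1) | $T^{2/3}$ (Theorem 2) |
| strongly convex, fixed curvature | all | $\sqrt T\log(mnT)$ (Theorem 1) | $\sqrt T$ (standard) |
| convex | fixed subexponential growth | $\sqrt T$ (Theorem 4) | $\sqrt T$ (standard) |

Theorem 1 involves neither the diameter nor the spectral gap of the network. Theorem 2 uses a network of size polynomial in $T$, and Theorem 3 gives exponents arbitrarily close to $2/3$ with bounded degrees and a small enough margin. On these instances, $\sqrt T$ becomes attainable if one drops either locality or per-round safety (Remark 1).

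### A. Related work

Safe OCO for one player has been studied with first-order feedback [2], [3] and with noisy linear constraints [4], [5]. The algorithm of [3] can be applied to the maximum of our constraints. This requires a central coordinator, and on sparse networks the resulting bound per agent grows polynomially with $n$. The distributed method of [6] has agents track a common decision under noisy linear constraints. Its $T^{2/3}$ term comes from an exploration phase, whereas our lower bound involves no noise.

Distributed OCO with coupled constraints, e.g. [7], [8], controls cumulative violation. Distributed methods with feasible iterates exist for fixed objectives and known constraints [9]. For packing and covering programs, local methods can depend only polylogarithmically on the size of the instance [10], [11]. We are not aware of an earlier guarantee that combines such a dependence with adversarial costs and per-round safety.

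Several of our tools come from earlier work. The two sequences of actions and the computation behind Lemma 1 are from [2]. Weighting a quadratic regularizer by the dual variables is Sherman's area-convexity idea [12], in the form developed for offline bilinear games in [13], [14]. Correcting a multiplier by the current constraint value appears in [15], and setting step sizes by accumulated curvature appears in [16]. Our lower bounds hold random signs fixed over blocks, as is done for delayed and decentralized learning [17], [18]. In our construction the agents that bear the uncertain cost observe it at once, and it is the constraints that impose the delay.

### B. Paper organization

Section II gives the model, Section III the algorithm, and Section IV its analysis. Section V contains the lower bounds, Section VI treats slowly growing networks, and Section VII concludes.

### C. Notation

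We write $[n]=\{1,\dots,n\}$ and $[a]_+=\max\{a,0\}$. The norm $\|\cdot\|$ is Euclidean, and $\Pi_{\mathcal X}$ is the projection onto a closed convex set $\mathcal X$, which is nonexpansive. For $x=(x_1,\dots,x_n)$, $\nabla_i$ is the gradient in block $i$. The joint action in round $t$ is $x_t$, with blocks $x_{i,t}$.

## II. Problem setup

Agent $i\in[n]$ has a closed convex action set $\mathcal X_i\subseteq\mathbb R^{d_i}$, and $\mathcal X=\prod_i\mathcal X_i$. Each constraint $g_j(x)\le0$, $j\in[m]$, is measured by a *monitor*. The network is given by weights $a_{ji}\ge0$ with $\sum_i a_{ji}=1$, and agent $i$ is adjacent to monitor $j$ if $a_{ji}>0$. Define
$$\|v\|_j^2:=\sum_i a_{ji}\|v_i\|^2 .$$

Round $t\in[T]$ proceeds as follows:

1) each agent chooses $x_{i,t}\in\mathcal X_i$, and the adversary chooses a cost $f_t$;
2) monitor $j$ observes $g_j(x_t)$, and agent $i$ observes $\nabla_if_t(x_t)$ and $\nabla_ig_j(x_t)$ for each adjacent $j$;
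3) each agent sends a message to each adjacent monitor, and each monitor replies.

An algorithm that follows this protocol is *local*. It is *safe* if, with probability one, $g_j(x_t)\le0$ for all $j$ and $t$. The regret is
$$R_T:=\sum_{t=1}^Tf_t(x_t)-\sum_{t=1}^Tf_t(x_*),$$
where $x_*$ minimizes the total cost over the points of $\mathcal X$ that satisfy all constraints. The regret per agent is $R_T/n$. All $f_t$ and $g_j$ are convex and differentiable, and none needs to be separable.

*Assumption 1 (Bounded gradients):* $\|\nabla_if_t(x)\|\le1$ for all $i$, $t$ and $x\in\mathcal X$.

*Assumption 2 (Bounded action sets):* Each $\mathcal X_i$ contains $\mathbf 0$ and has diameter at most $1$.

*Assumption 3 (Margin):* There is $\sigma\in(0,1]$ with $g_j(\mathbf 0)\le-\sigma$ for all $j$.

*Assumption 4 (Regular constraints):* There is $M\in[0,1]$ such that, for all $i,j$ and $x,z\in\mathcal X$, we have $\|\nabla_ig_j(x)\|\le a_{ji}$ and
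$$\frac M2\|z-x\|_j^2\le g_j(z)-g_j(x)-\nabla g_j(x)^\top(z-x)\le\frac12\|z-x\|_j^2 .$$

The case $M=0$ covers smooth convex constraints, and $M>0$ is the network version of the assumption in [2]. The unit constants are a normalization. Suppose that $g_j$ involves $k$ agents, has partial gradients bounded by $G$, and is $L$-smooth and $M'$-strongly convex in their variables. Dividing it by $k\max\{G,L\}$ gives Assumption 4 with $a_{ji}=1/k$ and $M=M'/\max\{G,L\}$. The margin $\sigma$ is measured after this scaling. The weights and the numbers $\sigma,M,m,n,T$ are known.

If $g_j(\mathbf 0)<-1$, then both $g_j$ and $g_j-g_j(\mathbf 0)-1$ are nonpositive on $\mathcal X$. A monitor that measures $g_j(\mathbf 0)$ can substitute the latter for the former. We therefore assume that $-2\le g_j\le1$ on $\mathcal X$.

## III. Algorithm

Algorithm 1 keeps a played action $x_t$ and an optimistic action $z_t$, as ROGD does. It differs from ROGD in two main ways.

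First, the global projection is replaced by prices $\lambda_{j,t}$ set by the monitors. The optimistic action may then violate the constraint estimates. However, the sum of each estimate over any time interval is at most logarithmic. The played action is close to a moving average of optimistic actions, which turns this interval bound into a bound for each round.

Second, the gradient step on the cost is applied to *both* actions. The played action therefore lags only behind the movement caused by prices. Curvature makes each agent's step size shrink as it accumulates prices, so this movement has a logarithmic total.

The parameters are
$$\mu=\max\{M,(\sigma/T)^{1/3}\},\qquad H=\sqrt{\frac{T}{\sigma\mu}},\qquad\gamma=\frac1{\mu H},$$
$$\Lambda=\log(1800\,mnT^3),\qquad\rho=101\gamma\Lambda,\qquad\eta=\frac1{100},\qquad\varepsilon=\frac1{300\,mT}.$$
If $110\Lambda H\ge T$, the agents simply play $\mathbf 0$ throughout. Otherwise,
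$$\gamma\le\mu\le1,\qquad\max\{\sqrt T,1/\gamma\}\le H\le T,\qquad\alpha:=\frac{\rho+(\mu-M)/2}{\sigma}\le\frac{(101\Lambda+\frac12)H}{T}\le1. \tag{1}$$
The bound on $\alpha$ holds because $\gamma/\sigma=H/T$, and $\mu/\sigma=H/T$ whenever $\mu>M$. In particular, $\rho\le\sigma$.

Agent $i$ uses the step size $1/B_{i,t}$. Let $r_{j,t}=\sum_ia_{ji}/B_{i,t}$ and $Q_j(z)=\frac12\|z\|_j^2$. The tightened estimate of constraint $j$ is
$$h_{j,t}(z):=g_j(x_t)+\nabla g_j(x_t)^\top(z-x_t)+\frac\mu2\|z-x_t\|_j^2+\frac{r_{j,t}}\gamma+\rho .$$

---

**Algorithm 1: Networked ROGD**

Set $x_1=z_1=\mathbf 0$, $y_{j,0}=y_{j,1}=\varepsilon$ and $B_{i,1}=H+\varepsilon\sum_ja_{ji}$. For $t=1,\dots,T$:

1. Play $x_t$ and let $\theta_t=\nabla f_t(x_t)$.
2. Set $\lambda_{j,t}=y_{j,t}\big(1+8\eta h_{j,t}(z_t)\big)$ and $P_{i,t}=\sum_ja_{ji}\lambda_{j,t}$.
3. Set $B_{i,t+1}=B_{i,t}+\mu P_{i,t}+\sum_ja_{ji}(y_{j,t}-y_{j,t-1})$.
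4. Set $x'_{i,t}=\Pi_{\mathcal X_i}(x_{i,t}-\theta_{i,t}/B_{i,t})$ and $z'_{i,t}=\Pi_{\mathcal X_i}(z_{i,t}-\theta_{i,t}/B_{i,t})$.
5. Set $z_{i,t+1}=\Pi_{\mathcal X_i}\Big(\big(B_{i,t}z'_{i,t}+\mu P_{i,t}x_{i,t}-\sum_j\lambda_{j,t}\nabla_ig_j(x_t)\big)/B_{i,t+1}\Big)$.
6. Set $x_{t+1}=x'_t+\gamma(z_{t+1}-x'_t)$.
7. Set $\xi_{j,t}=h_{j,t}(z_{t+1})-Q_j(z_{t+1})+Q_j(z_t)$ and $y_{j,t+1}=\max\{\varepsilon,\,y_{j,t}\exp(\eta\xi_{j,t})\}$.

---

The algorithm is local. Apart from terms known to the monitor, $h_{j,t}(z_t)$ and $\xi_{j,t-1}$ are sums of one term per adjacent agent. In round $t$, each agent sends its two terms, and the monitor computes and returns $y_{j,t}$ and $\lambda_{j,t}$. Each link thus carries two numbers in each direction per round.

## IV. Regret analysis

Our main upper bound holds on every network and against adaptive adversaries. Throughout, we read $1/M$ as $\infty$ when $M=0$.

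**Theorem 1:** Under Assumptions 1–4, Algorithm 1 is safe and
$$\frac{R_T}{n}\le110\log(1800\,mnT^3)\,\min\left\{\sqrt{\frac{T}{\sigma M}},\ \Big(\frac T\sigma\Big)^{2/3}\right\}.$$

The right side equals $110\Lambda H$. Playing $\mathbf 0$ is safe and has regret at most $nT$, so we may assume (1).

### A. Supporting lemmas

We start with some elementary bounds. Set $\xi_{j,0}=0$. Line 3 gives
$$B_{i,t}=H+\mu\sum_{k<t}P_{i,k}+\sum_ja_{ji}y_{j,t-1}. \tag{2}$$
If the earlier prices are positive, then $B_{i,t}\ge H$ and $r_{j,t}/\gamma\le1$. Hence, on $\mathcal X$,
$$|h_{j,t}|\le\tfrac72,\qquad\|\nabla_ih_{j,t}\|\le2a_{ji},\qquad|\xi_{j,t}|\le4 . \tag{3}$$
The number $y_{j,t}$ lies between $y_{j,t-1}$ and $y_{j,t-1}\exp(\eta\xi_{j,t-1})$. Also, $\lambda_{j,t}/y_{j,t}\in[0.72,1.28]$. By induction, all prices are positive, (3) always holds, and
$$0.95\le\frac{y_{j,t}}{y_{j,t-1}}\le1.05,\qquad|y_{j,t}-y_{j,t-1}|\le2\eta|\xi_{j,t-1}|\,y_{j,t-1}\le\lambda_{j,t}\le2y_{j,t-1}. \tag{4}$$
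Finally, line 5 says that $z_{t+1}$ minimizes over $\mathcal X$ the quadratic
$$F_t(z)=\sum_i\frac{B_{i,t}}2\|z_i-z'_{i,t}\|^2+\sum_j\big[\lambda_{j,t}h_{j,t}(z)+(y_{j,t}-y_{j,t-1})Q_j(z)\big],$$
whose Hessian is block diagonal with blocks $B_{i,t+1}I$.

The first lemma adapts [2, Lemma 1] to an optimistic action that may violate the estimate.

**Lemma 1:** For all $j$ and $t$,
$$g_j(x_{t+1})+\rho\le(1-\gamma)\big(g_j(x_t)+\rho\big)+\gamma h_{j,t}(z_{t+1}).$$

*Proof:* Let $\bar x=x_t+\gamma(z_{t+1}-x_t)\in\mathcal X$. Then $x_{t+1}-\bar x=(1-\gamma)(x'_t-x_t)$, whose block $i$ has norm at most $1/B_{i,t}$. Hence $g_j(x_{t+1})\le g_j(\bar x)+r_{j,t}$. By smoothness and $\gamma\le\mu$,
$$\begin{aligned}g_j(\bar x)&\le g_j(x_t)+\gamma\nabla g_j(x_t)^\top(z_{t+1}-x_t)+\frac{\gamma\mu}2\|z_{t+1}-x_t\|_j^2\\&=(1-\gamma)g_j(x_t)+\gamma h_{j,t}(z_{t+1})-r_{j,t}-\gamma\rho .\end{aligned}$$
Combining the two inequalities proves the claim. ∎

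The next lemma bounds the growth of a monitor's weight by terms that the agents' update will pay for.

**Lemma 2:** Fix $j$ and omit it from the subscripts. Let $\nu=Q(z_{t+1})-Q(z_t)$ and $\delta=\|z_{t+1}-z_t\|_j$. Then
$$\frac{y_{t+1}-y_t-\varepsilon}\eta+\eta\big(y_t\xi_t^2-y_{t-1}\xi_{t-1}^2\big)\le\lambda_th_t(z_{t+1})-y_{t-1}\nu+\frac14y_{t-1}\delta^2 .$$

*Proof:* Put $p=h_t(z_t)$ and $q=h_t(z_{t+1})$, so that $\xi_t=q-\nu$. We have $|\nu|\le\delta$ and, by (3), $|p-q|\le2\delta$. Using $e^a\le1+a+a^2$ for $|a|\le1$,
$$\begin{aligned}\frac{y_{t+1}-y_t-\varepsilon}\eta&\le y_t\xi_t+\eta y_t\xi_t^2\\&=\lambda_tq-y_{t-1}\nu-8\eta y_tpq-(y_t-y_{t-1})\nu+\eta y_t\xi_t^2 .\end{aligned}$$
Since $\xi_t^2\le2q^2+2\delta^2$,
$$pq\ge\frac{q^2-(p-q)^2}2\ge\frac{\xi_t^2}4-\frac{5\delta^2}2 .$$
By (4), $|(y_t-y_{t-1})\nu|\le\eta y_{t-1}(\xi_{t-1}^2+\delta^2)$. Substituting these two bounds gives the claim, because the coefficient of $\delta^2$ is $\eta(20y_t+y_{t-1})\le0.22\,y_{t-1}$. ∎

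We can now bound the regret of the optimistic actions and the total weight in one inequality.

**Lemma 3:** For every $u\in\mathcal X$ and $k\in[T]$,
$$\sum_{t=1}^k\theta_t^\top(z_t-u)+\sum_jy_{j,k+1}\le3nH+\sum_{t=1}^k\sum_j\lambda_{j,t}h_{j,t}(u).$$

*Proof:* Let
$$V_t=\frac12\sum_iB_{i,t}\|z_{i,t}-u_i\|^2,\qquad W_t=\frac12\sum_iB_{i,t}\|z_{i,t+1}-z'_{i,t}\|^2 .$$
Nonexpansiveness in line 4 gives
$$\theta_t^\top(z_t-u)+\frac12\sum_iB_{i,t}\|z'_{i,t}-u_i\|^2\le V_t+\frac n{2H}.$$
Optimality of $z_{t+1}$ gives $F_t(z_{t+1})+V_{t+1}\le F_t(u)$. Adding these,
$$\begin{aligned}&\theta_t^\top(z_t-u)+V_{t+1}-V_t+W_t+\sum_j\lambda_{j,t}h_{j,t}(z_{t+1})\\&\quad+\sum_j(y_{j,t}-y_{j,t-1})\big(Q_j(z_{t+1})-Q_j(u)\big)\le\frac n{2H}+\sum_j\lambda_{j,t}h_{j,t}(u).\end{aligned} \tag{5}$$
By (2) and $\|z'_{i,t}-z_{i,t}\|\le1/B_{i,t}$,
$$\frac14\sum_jy_{j,t-1}\|z_{t+1}-z_t\|_j^2\le\frac14\sum_iB_{i,t}\|z_{i,t+1}-z_{i,t}\|^2\le W_t+\frac n{2H}. \tag{6}$$
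Define the potential
$$\Psi_t=V_t+\sum_j\Big[\frac{y_{j,t}}\eta+\eta y_{j,t-1}\xi_{j,t-1}^2+y_{j,t-1}\big(Q_j(z_t)-Q_j(u)\big)\Big].$$
Summing Lemma 2 over $j$ and adding (5) and (6) yields
$$\theta_t^\top(z_t-u)+\Psi_{t+1}-\Psi_t\le\frac nH+\frac{m\varepsilon}\eta+\sum_j\lambda_{j,t}h_{j,t}(u).$$
Now sum over $t\le k$. We have $\Psi_1\le(nH+m\varepsilon)/2+m\varepsilon/\eta$ and
$$\Psi_{k+1}\ge\sum_j\big(100\,y_{j,k+1}-\tfrac12y_{j,k}\big)\ge\sum_jy_{j,k+1}.$$
The constant terms total at most $nH/2+nT/H+1\le3nH$. ∎

For the rest of the section, take $u=(1-\alpha)x_*$. Convexity gives $g_j(u)\le-\alpha\sigma$. By Assumption 4,
$$h_{j,t}(u)\le g_j(u)+\frac{\mu-M}2+\rho+\frac{r_{j,t}}\gamma\le\frac{r_{j,t}}\gamma ,$$
and therefore
$$\sum_j\lambda_{j,t}h_{j,t}(u)\le\frac1\gamma\sum_i\frac{P_{i,t}}{B_{i,t}}. \tag{7}$$
The last lemma bounds the sum of these ratios over time and gives the promised interval bound.

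**Lemma 4:** For all $i$, $j$ and $1\le k\le k'\le T$,
$$\sum_{t=1}^T\frac{P_{i,t}}{B_{i,t}}\le\frac{2\Lambda}\mu,\qquad\sum_{t=k}^{k'}h_{j,t}(z_{t+1})\le101\Lambda .$$

*Proof:* By (2) and (4), $P_{i,t}\le2B_{i,t}$. Lemma 3, (7) and (1) then give, for all $t$,
$$\sum_jy_{j,t}\le nT+3nH+2nT/\gamma\le6nT^2 .$$
In particular, $P_{i,t}\le12nT^2$.

Let $C_t=H+\mu\sum_{t'<t}P_{i,t'}$. By (2) and (4), $B_{i,t}\ge C_t+P_{i,t}/2\ge C_{t+1}/2$. Thus
$$\sum_t\frac{P_{i,t}}{B_{i,t}}\le\frac2\mu\sum_t\frac{C_{t+1}-C_t}{C_{t+1}}\le\frac2\mu\log\frac{C_{T+1}}H\le\frac2\mu\log(13nT^3)\le\frac{2\Lambda}\mu .$$
For the second claim, line 7 gives
$$\eta\sum_{t=k}^{k'}\xi_{j,t}\le\log\frac{y_{j,k'+1}}{y_{j,k}}\le\log\frac{6nT^2}\varepsilon=\Lambda .$$
The $Q_j$ terms in $\xi_{j,t}$ telescope and $0\le Q_j\le\frac12$. Hence the sum of the $h_{j,t}(z_{t+1})$ is at most $100\Lambda+\frac12$. ∎

### B. Proof of Theorem 1

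*Proof:* We first prove safety. Since $g_j(x_1)+\rho\le0$, iterating Lemma 1 gives
$$g_j(x_{t+1})+\rho\le\gamma\sum_{k=1}^t(1-\gamma)^{t-k}h_{j,k}(z_{k+1}).$$
The weights $(1-\gamma)^{t-k}$ increase to $1$ as $k$ increases. The sum is therefore a convex combination of sums over intervals that end at $t$. By Lemma 4, the right side is at most $101\gamma\Lambda=\rho$, so $g_j(x_{t+1})\le0$.

Next we bound the distance between the two actions. By (3) and (4), the sum over $j$ in $F_t$ has a block-$i$ gradient of norm at most $3P_{i,t}$. Testing the optimality condition of $z_{i,t+1}$ at $z'_{i,t}$ gives $\|z_{i,t+1}-z'_{i,t}\|\le3P_{i,t}/B_{i,t}$. Line 4 applies the same nonexpansive map to both actions, so
$$\|x_{i,t+1}-z_{i,t+1}\|=(1-\gamma)\|x'_{i,t}-z_{i,t+1}\|\le(1-\gamma)\Big(\|x_{i,t}-z_{i,t}\|+\frac{3P_{i,t}}{B_{i,t}}\Big).$$
With Lemma 4, this gives $\sum_t\|x_{i,t}-z_{i,t}\|\le6\Lambda/(\gamma\mu)=6\Lambda H$.

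Finally, by convexity of $f_t$,
$$\begin{aligned}R_T&\le\sum_t\theta_t^\top(x_t-z_t)+\sum_t\theta_t^\top(z_t-u)+\sum_t\theta_t^\top(u-x_*)\\&\le6n\Lambda H+(3nH+2n\Lambda H)+\alpha nT\\&\le110\,n\Lambda H .\end{aligned}$$
The middle sum is bounded by Lemma 3, (7) and Lemma 4. The last step uses (1) and $\Lambda\ge7$. ∎

## V. Lower bounds

Independent random linear costs and inactive constraints give the usual lower bound of $\Omega(\sqrt T)$ per agent. Theorem 1 is therefore optimal up to its logarithm for fixed $\sigma$ and fixed $M>0$. We now show that it is also optimal for $M=0$. In the next two theorems, the algorithm may know the constraints, use shared randomness, and send messages of any length.

**Theorem 2:** Let $T\ge1$ and $M\in[0,\frac12]$. There is an instance satisfying Assumptions 1–4 with $\sigma=\frac1{12}$, scalar actions and $n+m=\mathcal O(T^{4/3})$, on which every safe local algorithm has
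$$\frac{\mathbb E[R_T]}n\ge\frac1{768}\min\Big\{T^{2/3},\ \frac{T^{1/3}}M\Big\}$$
for some fixed sequence of linear costs. If $M=0$, the constraints are linear.

That instance has constraints with many agents. The following result, proved in Appendix A, shows that the phenomenon persists on sparse networks.

**Theorem 3:** For every $\zeta\in(0,1]$ there are $\sigma,c_\zeta>0$ with the following property. For every $T$, there is an instance of size $\mathcal O(T^2)$ that satisfies Assumptions 1–4, with scalar actions, linear constraints, at most four agents per constraint and at most eight constraints per agent. On this instance, every safe local algorithm has $\mathbb E[R_T]/n\ge c_\zeta T^{2/3-\zeta}$ for some fixed sequence of linear costs.

*Remark 1:* These bounds require both locality and per-round safety. A central player who knows the constraints has $R_T\le n\sqrt T$ by projected gradient descent [1]. For linear constraints, one can instead stay local, take $\mu=0$, $H=\sqrt T$ and $h_{j,t}=g_j$ in Algorithm 1, and play $z_t$. The proofs of Lemmas 2 and 3 are unchanged, and $u=x_*$ gives $R_T\le3n\sqrt T$ and $\sum_jy_{j,t}\le6nT^2$. As in Lemma 4, the sum of $g_j(x_t)$ over any interval is then at most $101\Lambda$. So the exponent moves from $1/2$ to $2/3$ when this logarithmic allowance is reduced to zero.

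### A. Supporting lemma

We need many directions in which a bounded vector can have prescribed components at the same time. This follows from a standard fourth-moment argument.

**Lemma 5:** For every $K$ there are $N$ with $K^2\le N=\mathcal O(K^2)$ and vectors $\phi_1,\dots,\phi_K\in\{\pm1\}^N$ with the following property. For every $b\in\mathbb R^K$, some $w\in\mathbb R^N$ has $\|w\|_\infty\le2\|b\|$ and $\phi_c^\top w/N=b_c$ for all $c$.

*Proof:* By [19], there are $K$ four-wise independent uniform signs on a uniform probability space with $N=\mathcal O(K^2)$ points. Repeating the points if necessary, we may take $N\ge K^2$. Let $\phi_c$ list the values of sign $c$.

For a unit vector $p$, the variable $Z=\sum_cp_c\phi_c$ has $\mathbb EZ^2=1$ and $\mathbb EZ^4\le3$. Hölder's inequality gives $\mathbb E|Z|\ge1/\sqrt3>\frac12$. Now $\mathbb E|Z|$ is the support function at $p$ of the compact convex set $\{(\phi_c^\top w/N)_c:\|w\|_\infty\le1\}$. This set therefore contains the ball of radius $\frac12$. ∎

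### B. Proof of Theorem 2

*Proof:* Let $\ell=\lfloor T^{1/3}\rfloor$ and $K=\ell^2$, and take $N$ and $\phi_c$ from Lemma 5.

*The network.* There are three kinds of agents:

- $N$ *sources*, with joint action $w\in[-\frac12,\frac12]^N$.
- *Relays*, with actions $v_{k,c}\in[-\frac12,\frac12]$ for $0\le k\le\ell$ and $c\in[K]$.
- *Loads*, with actions in $[0,1]$, in groups $0,\dots,\ell$. Group $0$ has $N$ members and each other group has $\lceil N/\ell\rceil$.

Then $n\le3N+\ell+2\ell^3\le6N$. Let $e_k$ be one minus the mean action of load group $k$, and define the mismatches
$$q_{0,c}=\frac{\phi_c^\top w}N-\frac{v_{0,c}}\ell,\qquad q_{k,c}=v_{k-1,c}-v_{k,c}\quad(k\ge1).$$
Let $x^\circ$ be the point at which the loads play $1$ and all other agents play $0$. For each $j=(k,c,\pm)$, set
$$g_j(x)=\frac{\pm q_{k,c}-e_k}6+\frac M2\|x-x^\circ\|_j^2 .$$
Each of the three terms in $\pm q_{k,c}-e_k$ receives total weight $\frac13$, split evenly among its agents. The linear and quadratic parts each contribute at most $a_{ji}/2$ to $|\nabla_ig_j|$. Also, $g_j(\mathbf 0)=(M-1)/6\le-\frac1{12}$. So Assumptions 2–4 hold.

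*The costs.* Split the first $\ell^3$ rounds into $K$ blocks of length $\ell$, and draw independent uniform signs $s_c$. In block $c$, use
$$f_t(x)=-s_c\phi_c^\top w+N\Big(e_0+\frac1\ell\sum_{k=1}^\ell e_k\Big).$$
Later costs are zero. All partial derivatives lie in $[-1,1]$.

*The algorithm gains nothing.* A feasible point has $|q_{k,c}|\le e_k$ for all $k$, so
$$\Big|\frac{\phi_c^\top w}N-\frac{v_{\ell,c}}\ell\Big|\le e_0+\frac1\ell\sum_{k=1}^\ell e_k .$$
In block $c$, every feasible point therefore satisfies
$$f_t(x)\ge-\frac N\ell\,s_cv_{\ell,c}. \tag{8}$$

Give the sources level $0$, and give the relays $v_{k,c}$ and load group $k$ level $k+1$. Each monitor is adjacent to only two consecutive levels. Only the sources have cost gradients that depend on $s_c$, and $\nabla_ig_j(x)$ depends only on $x_i$.

Fix the other signs and the algorithm's randomness. By induction, flipping $s_c$ affects only agents of level at most $p$ after $p$ rounds of block $c$. The actions $v_{\ell,c}$ in that block are thus independent of $s_c$. By (8), $\mathbb E\sum_tf_t(x_t)\ge0$.

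*A fixed action gains in every block.* Let $\beta=\min\{\frac14,\frac1{32M\ell}\}$. The vector $(\beta s_c/\ell)_c$ has norm $\beta$. Lemma 5 gives $w$ with $\|w\|_\infty\le2\beta\le\frac12$ and $\phi_c^\top w/N=\beta s_c/\ell$ for all $c$. Set $v_{k,c}=\beta s_c$, and let every load play $1-\bar e$, where $\bar e=8M\beta^2\le\frac14$. All mismatches vanish, and
$$6g_j\le-\bar e+M(4\beta^2+\beta^2+\bar e^2)\le(-8+5+1)M\beta^2\le0 .$$
This point is feasible. In each of the first $\ell^3$ rounds, its cost is $N(-\beta/\ell+16M\beta^2)\le-N\beta/(2\ell)$. Averaging over the signs,
$$\mathbb E[R_T]\ge\frac{N\beta\ell^2}2\ge\frac n{12}\min\Big\{\frac{\ell^2}4,\frac\ell{32M}\Big\}.$$
Some fixed choice of signs attains this bound, and $\ell\ge T^{1/3}/2$ completes the proof. ∎

### C. Necessity of the margin

A single player with a smooth, strongly convex constraint needs only $g(\mathbf 0)\le0$ [2]. This is not enough on a network.

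**Proposition 1:** Suppose that $\sigma=0$ is allowed in Assumption 3. On a path of $n=2T$ agents with $M=1$, every local algorithm that is safe for all admissible constraints has $R_T\ge nT/8$ on some instance.

*Proof:* Let $\mathcal X_i=[-\frac12,\frac12]$. With uniform weights, set
$$g_i(x)=\tfrac14\big(\tfrac12x_i-x_{i+1}+x_i^2+x_{i+1}^2\big)\quad(i<n),\qquad g_n(x)=\tfrac12(x_n+x_n^2)-b,$$
where $b\in\{0,1\}$ is unknown. Let $f_t(x)=-\sum_{i\le T}x_i$.

If $b=0$, every feasible point has $x_i\le0$ for all $i$. The value of $b$ cannot influence the actions of the first $T$ agents within $T$ rounds. Their actions are therefore nonpositive when $b=1$ as well. In that case $(\frac14,\dots,\frac14)$ is feasible, so $R_T\ge T^2/4$. ∎

## VI. Extension to slowly growing networks

The hard networks above have neighborhoods that grow rapidly with distance. We now show that some such growth is necessary. A network has *growth* $\Gamma$ if every ball of radius $r$ in the graph of agents and monitors has at most $\Gamma(r)$ vertices. The growth is *subexponential* if $r^{-1}\log\Gamma(r)\to0$. Grids of any fixed dimension are examples.

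**Theorem 4:** Let Assumptions 1–4 hold with $M=0$, and let the network have subexponential growth $\Gamma$. There is a safe local algorithm with $R_T/n\le C\sqrt T$, where $C$ depends only on $\sigma$ and $\Gamma$. Its only messages are the measured values $g_j(x_t)$.

The algorithm is gradient descent with a quadratic penalty. The proof, in Appendix B, shows that no price can exceed a constant. Every finite network has bounded growth, so the rate $T^{2/3}$ arises only when the network is allowed to grow with the horizon.

## VII. Conclusion

We determined, up to a factor of $\log(mnT)$, how the optimal regret of local safe learning depends on the horizon. With smooth constraints, exact first-order feedback and a fixed margin $\sigma\le\frac1{12}$, the worst-case regret per agent is $T^{2/3}$. It falls to $\sqrt T$ if the constraints have fixed positive curvature or the network has fixed subexponential growth. The strong convexity assumed in [2] therefore cannot be dropped on general networks without worsening the rate.

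The dependence on curvature is not fully settled. For $T^{-1/3}\ll M\ll1$, our upper bound is of order $\sqrt{T/M}$ up to the logarithm, while our lower bound is of order $\sqrt T+T^{1/3}/M$. It also remains open whether the logarithm of the network size is necessary, and what rates are possible with noisy feedback.

## Appendix

### A. Proof of Theorem 3

*Proof:* Keep $\ell,K,N,\phi_c$, the blocks and the signs from the proof of Theorem 2. Let $J=KN=\mathcal O(T^2)$ and $\sigma=\zeta/33$.

*The circuit.* Take $J$ input nodes, in $N$ groups of $K$. Use balanced binary trees to compute the vector $w$ of group means, to make $K$ copies of each mean, and to compute the outputs $o_c=\phi_c^\top w/N$. Each gate is a combination of at most two nodes with coefficients satisfying $|b_1|+|b_2|\le1$, and each node feeds at most two gates. The circuit has at most $6J$ nodes and depth $D=\mathcal O(\log 2T)$.

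*The network.* Site $0$ consists of the circuit and of nodes $(0,c)$ for $c\in[K]$. Site $k\in[\ell]$ consists of nodes $(k,c)$, padded with idle nodes to size $J/\ell$. There are at most $8J$ nodes. Each node $p$ has two agents, with actions $v_p\in[-\frac12,\frac12]$ and $1-e_p\in[0,1]$, so $n\le16J$. Impose the following constraints:

- $|v_p-b_1v_q-b_2v_{q'}|\le e_p$ for each gate $p$ with inputs $q,q'$.
- $|v_p-v_{(0,c)}/\ell|\le e_{(0,c)}$, where $p$ is output node $c$.
- $|v_{(k-1,c)}-v_{(k,c)}|\le e_{(k,c)}$ for $k\in[\ell]$.
- $(1-4\sigma)e_p\le e_q$ for both orientations of each edge of a balanced binary tree spanning each site.

Write each absolute value as two linear constraints, divide all constraints by $4$, and use uniform weights. Assumptions 2–4 and the degree bounds then hold.

Consider a feasible point, and let $E_k$ be the largest $e_p$ in site $k$. By the tree constraints, every node of that site has $e_p\ge\omega E_k$, where
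$$\omega=(1-4\sigma)^{2\log_2(8J)}\ge(8J)^{-16\sigma}.$$
Let $o_c$ denote the exact output determined by the inputs. Each layer of gates adds an error of at most $E_0$. Hence
$$\Big|o_c-\frac{v_{(\ell,c)}}\ell\Big|\le(D+1)E_0+\frac1\ell\sum_{k=1}^\ell E_k\le\frac{D+1}{\omega J}\sum_pe_p . \tag{9}$$

*The costs.* In block $c$, use
$$f_t=\sum_pe_p-\frac{\omega J}{D+1}s_co_c ,$$
and let later costs be zero. Assumption 1 holds because $Jo_c$ is a signed sum of the inputs. By (9), every feasible point has $f_t\ge-\frac{\omega J}{(D+1)\ell}s_cv_{(\ell,c)}$. Information about $s_c$ advances by at most one site per round, so it cannot affect the actions of site $\ell$ during block $c$. The algorithm's expected cost is therefore nonnegative.

For the comparator, set all $e_p=0$ and $v_{(k,c)}=s_c/4$. By Lemma 5, choose inputs in $[-\frac12,\frac12]$ with $o_c=s_c/(4\ell)$ for all $c$, and evaluate the gates exactly. This point is feasible, so
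$$\frac{\mathbb E[R_T]}n\ge\frac{\omega\ell^2}{64(D+1)}=\Omega\Big(\frac{T^{2/3-32\sigma}}{\log2T}\Big).$$
Since $32\sigma<\zeta$, the theorem follows. ∎

### B. Proof of Theorem 4

We use an exponentially weighted energy estimate, a standard device for proving spatial decay.

*Proof:* Let $d$ be the graph distance, $\Delta=\Gamma(1)$, and $S(a)=\sum_{r\ge0}\Gamma(r)e^{-ar}$, which is finite for $a>0$. Then $\sum_ja_{ji}\le\Delta$, and $\sum_qe^{-a\,d(p,q)}\le S(a)$ for every vertex $p$. Define the constants
$$A=\frac{4S(\sigma/16)}\sigma,\qquad b=\frac1{8A\sqrt{2\Delta}}\le\frac\sigma{16},\qquad s=\sqrt{S(b)},\qquad\bar\lambda=4As .$$
In this proof, let $\tau=T^{-1/2}$ and $\rho=8\Delta\tau\bar\lambda$. If $\rho>\sigma/4$, then $T$ is bounded in terms of $\sigma$ and $\Gamma$, and the agents play $\mathbf 0$. Otherwise they start at $\mathbf 0$ and update $x=x_t$ to $x^+=x_{t+1}$ by
$$\lambda_j=\frac{[g_j(x)+\rho]_+}{8\Delta\tau},\qquad p_i=\sum_j\lambda_j\nabla_ig_j(x),\qquad x_i^+=\Pi_{\mathcal X_i}\big(x_i-\tau(\nabla_if_t(x)+p_i)\big).$$

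For a monitor $o$, give each vertex $q$ the weight $w_q=e^{-b\,d(q,o)}$, and let $\|\cdot\|_w$ be the weighted Euclidean norm. We prove by induction that $\|\lambda\|_w\le\bar\lambda$ for every $o$. This implies $\lambda_o\le\bar\lambda$, which is equivalent to $g_o(x)\le0$. Initially $\lambda=0$.

Assume the claim at $x$, and let $D_i=\|x_i^+-x_i\|/\tau$. Then $\tau D_i\le\tau(1+\Delta\bar\lambda)\le\rho$. Testing the projection at $\mathbf 0$ and at $x_i$ gives
$$p_i^\top x_i^+\le1+D_i,\qquad p_i^\top(x_i^+-x_i)/\tau\le D_i-D_i^2 . \tag{10}$$

*Large prices force movement nearby.* If $\lambda_j>0$, convexity gives $\nabla g_j(x)^\top x\ge g_j(x)-g_j(\mathbf 0)\ge\sigma-\rho$. Hence $\nabla g_j(x)^\top x^+\ge\sigma-2\rho\ge\sigma/2$.

Fix a monitor $k$ and let $\pi_q=e^{-\sigma d(q,k)/8}$. Adjacent vertices satisfy $|\pi_i-\pi_j|\le\sigma\pi_j/4$. Thus $\sum_i\pi_i\nabla_ig_j(x)^\top x_i^+\ge\sigma\pi_j/4$ whenever $\lambda_j>0$. Multiplying by $\lambda_j$, summing over $j$ and using (10),
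$$\lambda_k\le\frac4\sigma\sum_ie^{-\sigma d(i,k)/8}(1+D_i).$$
Square this, apply Cauchy–Schwarz, and sum over $k$ with the weights $w_k\le w_ie^{\sigma d(i,k)/16}$. The result is
$$\|\lambda\|_w\le A\|1+D\|_w\le A(s+\|D\|_w). \tag{11}$$

*Movement lowers the prices.* The function $\frac12[\cdot]_+^2$ is $1$-smooth. Together with Assumption 4 and $8\Delta\tau\lambda_j\le1$, this gives
$$4\Delta\big((\lambda_j^+)^2-\lambda_j^2\big)\le\frac{\lambda_j}\tau\nabla g_j(x)^\top(x^+-x)+\frac1{8\Delta}\sum_ia_{ji}D_i^2 .$$
Multiply by $w_j$ and sum over $j$. Since $\sum_{j,i}w_ja_{ji}D_i^2\le2\Delta\|D\|_w^2$, the last term contributes at most $\frac14\|D\|_w^2$.

In the first term, replace $w_j$ by $w_i$ in the summand for agent $i$. By (10), the new sum is at most $s\|D\|_w-\|D\|_w^2$. Since $|w_i-w_j|\le2bw_j$, Cauchy–Schwarz and (11) bound the error of the replacement by
$$2b\sqrt{2\Delta}\,\|\lambda\|_w\|D\|_w\le\tfrac14(s+\|D\|_w)\|D\|_w .$$
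Altogether,
$$4\Delta\big(\|\lambda^+\|_w^2-\|\lambda\|_w^2\big)\le\tfrac54s\|D\|_w-\tfrac12\|D\|_w^2\le s^2 .$$
If $\|D\|_w\ge\frac52s$, the norm of the prices does not increase. Otherwise (11) gives $\|\lambda^+\|_w^2\le(\frac72As)^2+s^2/4\le\bar\lambda^2$. This completes the induction and proves safety.

*Regret.* The update is projected gradient descent on $f_t+\Phi$, where $\Phi=\sum_j[g_j+\rho]_+^2/(16\Delta\tau)$. The penalty $\Phi$ is convex and nonnegative, and it vanishes at $(1-\rho/\sigma)x_*$. The gradients at the played actions have block norms at most $1+\Delta\bar\lambda$. The standard bound of [1] therefore gives
$$\frac{R_T}n\le\frac1{2\tau}+\frac{\tau T}2(1+\Delta\bar\lambda)^2+\frac{\rho T}\sigma ,$$
which is $\sqrt T$ times a constant that depends only on $\sigma$ and $\Gamma$. ∎
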